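# The exact cost of a small reference panel in regression with marginal information and randomly placed effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with marginal information (REMI) estimates $p$ coefficients, about $s$ of them nonzero, from the marginal statistics of $n$ individuals and a reference panel of $n_r$ others. For worst-case coefficients, the minimax squared error is known to contain a term of order $s\log p/n_r$. We ask what the panel costs when the effects fall at random positions, as in the usual genetic model, while the correlation matrix is any well-conditioned matrix. For normal effects we show that the minimax risk has order

$$\frac sn+\frac{sh^2}{n_r+M}+\Big(\frac{\log N}{N}\Big)^{3/2},\qquad N=3+\frac{n_r}{\log p},$$

where $h^2$ is the heritability and $M$ is the effective number of independent markers. When the last term is negligible, the first two give the risk with the exact constant. Thus $n_r\gg\log p$ suffices for consistency, and the genome contributes as much as $M$ additional reference individuals. For effects bounded away from zero and infinity, consistency has a sharp threshold at an explicit multiple of $\log s$. The upper bounds are attained by a reweighted form of REMI and by clumping and thresholding.

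**Keywords:** Summary statistics, reference panel, linkage disequilibrium, minimax risk.

## 1 Introduction

Consider a trait $Y$ and $p$ markers related by

$$Y=\sum_{j=1}^pX_j\beta_j^*+\varepsilon .$$

In genome-wide association studies (GWAS), the data $(\mathbf X,\mathbf y)$ on $n$ individuals are seldom released. The analyst receives $\tilde{\mathbf y}=\mathbf X^T\mathbf y/n$. The correlation matrix $\Sigma$ of the markers, called linkage disequilibrium (LD), must be learned from a separate $n_r\times p$ panel $\mathbf X_r$. With $\widehat\Sigma_r=\mathbf X_r^T\mathbf X_r/n_r$, the REMI estimator of Huang, Jiao, Liu and Yang [12] minimizes

$$\beta^T\widehat\Sigma_r\beta-2\beta^T\tilde{\mathbf y}+\lambda\|\beta\|_1. \tag{1}$$

A closely related method appears in [17].

The theory in [12] requires $n_r$ to be at least of order $s\log p$. Its simulations, however, use 379 reference individuals and up to about 400 nonzero effects. Those effects are drawn at random, a feature that the theory does not use.

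Earlier work on this setting falls into three groups.

(a) *Fixed coefficients.* Li, Cai and Li [16] showed that, for well-conditioned $\Sigma$, a standardized trait and $s\log p\ll\min(n,n_r)$, the minimax rate is $s\log p\,(1/n+h^2/n_r)$. The panel must then be comparable to the GWAS before its cost disappears. Knight and Duan [14] treat several traits. For a single region, [1, 7] likewise find that the panel must grow with $n$ if its error is to be ignored.

(b) *Random coefficients and large panels.* The papers [8, 20, 25] derive the limiting accuracy of particular ridge and Lasso estimators when $n$, $n_r$ and $p$ are proportional.

(c) *Random supports and a known Gram matrix.* Candès and Plan [2] and Jin, Zhang and Zhang [13] exploit the fact that randomly placed signals are rarely strongly correlated with one another. We use the same fact.

These results leave three questions about randomly placed effects and unknown LD. First, how many reference individuals are needed for consistency? Second, how many are needed for the optimal rate? Third, what is the exact cost of a panel of a given size? We answer these questions without assuming that the LD matrix is sparse, banded or block diagonal.

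Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 The model

### 2.1 Markers and effects

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry.

The rows of $\mathbf X$ and $\mathbf X_r$ are independent $\mathcal N(0,\Sigma)$ vectors. Fix $\ell>0$ and $K\ge(\sqrt\ell+\sqrt{1+\ell})^2$. The LD matrix belongs to

$$\mathcal C=\{\Sigma:\ \Sigma_{jj}=1\text{ for all }j,\quad K^{-1}I\preceq\Sigma\preceq KI,\quad \|\Sigma-I\|_F^2\le\ell p\}.$$

Every family of correlation matrices with bounded condition number lies in such a class. Put $M=p/\ell$, so that $p^{-2}\sum_{j\ne k}\Sigma_{jk}^2\le1/M$. The reciprocal of this mean squared correlation is known in genetics as the effective number of independent markers or segments [10].

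Fix $h^2\in(0,1)$, let $\alpha=s/p$, and set

$$\beta^*=hs^{-1/2}\theta,\qquad\theta_j=\delta_jZ_j .$$

The variables $\delta_j\sim\mathrm{Bernoulli}(\alpha)$ and $Z_j\sim g$ are independent of each other and of the markers. The density $g$ is fixed and even, with variance one. We consider two cases.

- **Normal effects.** The density $g$ is standard normal. This is the prior of [22] and, apart from the random support size, the law used in the simulations of [12].
- **Separated effects.** For some $0<a<b$, the density $g$ vanishes outside $\{a\le|x|\le b\}$ and is positive and continuously differentiable on $[a,b]$.

Write $\mathcal A=\{j:\delta_j=1\}$ for the causal markers and $\mathcal I=\mathcal A^c$.

The trait is standardized, like the markers. Given $\beta^*$, the noise is independent $\mathcal N(0,\sigma^2)$ with

$$\sigma^2=\max\{1-\beta^{*T}\Sigma\beta^*,\ (1-h^2)/2\}.$$

The second entry only keeps the model well defined on an event whose probability tends to zero.

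### 2.2 The minimax problem

The data are $(\tilde{\mathbf y},\mathbf y^T\mathbf y,\mathbf X_r)$. We study

$$R=\inf_{\hat\beta}\ \sup_{\Sigma\in\mathcal C}\ \mathbb E\|\hat\beta-\beta^*\|^2,$$

where the expectation includes $\beta^*$. Estimators may use $s,h,g,K$ and $\ell$. The zero estimator has risk $h^2$.

Throughout, $p\to\infty$ and, for a fixed $c_0\in(0,1)$,

$$p^{c_0}\le s=o(p),\qquad s\log^3(p/s)=o(n),\qquad n=o(sp/\log p),\qquad\min(n,n_r)=O(p). \tag{2}$$

The last two conditions hold automatically when $n=O(p)$. Constants $c,C>0$ depend only on the fixed quantities and may change from line to line. We use the rescaled statistics and noise level

$$z=\sqrt s\,\tilde{\mathbf y}/h,\qquad\omega^2=s/(nh^2).$$

## 3 Algorithm and Practical Issues

### 3.1 Algorithm

The first estimator applies Zhang's multi-stage convex relaxation [24] to (1), using the LD estimate $\widetilde\Sigma$ of Section 3.2. Each stage is strongly convex and can be solved by coordinate descent.

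> **Algorithm 1 (reweighted REMI).** Start from $t^0=0$. For $i=1,\dots,\lceil\log_2p\rceil$, put $\mathcal U_i=\{j:|t_j^{i-1}|\le2K\lambda\}$ and
> $$t^i=\arg\min_t\ t^T\widetilde\Sigma t-2t^Tz+2\lambda\sum_{j\in\mathcal U_i}|t_j|.$$
> Let $\hat\theta$ be the last iterate, and output $\hat\beta=hs^{-1/2}\hat\theta$.

For the smallest panels we use a version of clumping and thresholding [19]. Let $\hat r_{jk}$ be the cosine of the angle between columns $j$ and $k$ of $\mathbf X_r$.

> **Algorithm 2 (separated effects).** Given $a_0$ and $r_0$, keep marker $k$ if $|z_k|\ge a_0$ and no $j$ satisfies both $|z_j|>|z_k|$ and $|\hat r_{jk}|>r_0$. If $k$ is kept, let $\hat\theta_k$ be $z_k$ clipped to $[-b,b]$. Otherwise let $\hat\theta_k=0$. Output $\hat\beta=hs^{-1/2}\hat\theta$.

### 3.2 Reference panel

For a large absolute constant $C_1$, put

$$\tau=\max\{C_1\sqrt{\log p/n_r},\ \alpha^{2/5}\},\qquad\kappa=\frac{n_r}{n_r+M}.$$

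Let $\widetilde\Sigma$ be the Frobenius projection of $\kappa\widehat\Sigma_r+(1-\kappa)I$ onto the convex set

$$\{A\in\mathcal C:\ \|A-\widehat\Sigma_r\|_\infty\le\tau\}. \tag{3}$$

If this set is empty, take $\widetilde\Sigma=I$. If $\tau>1/2$, Algorithm 1 simply returns zero.

Linear shrinkage is classical [15], and is used within LD blocks in [12]. Our weight $\kappa$ is close to zero when $n_r\ll p$, so shrinkage alone would erase the LD. The constraint in (3) preserves the strong correlations. It combines limited translation [6] with entrywise approximation by a positive semidefinite matrix [4].

### 3.3 Choice of regularization parameter $\lambda$

For separated effects, take $\lambda=a/(6K)$. For normal effects, put $b=4\sqrt{\log(1/\tau)}$ and take

$$\lambda=C_2\{b\tau+\omega\sqrt{\log(1/\alpha)}\}+(\alpha\tau^2)^{1/5}, \tag{4}$$

where $C_2$ is a large constant depending on $K$.

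## 4 Theoretical properties

Define

$$R_0=\frac sn+\frac{sh^2}{n_r+M},\qquad\psi=\Big(\frac{\log N}N\Big)^{3/2},\qquad N=3+\frac{n_r}{\log p}.$$

**Theorem 1.** *Assume (2) and normal effects.*

*(i) $R\asymp R_0+\psi$.*

*(ii) If $\psi=o(R_0)$, then $R=(1+o(1))R_0$.*

*Algorithm 1 attains both bounds.*

**Theorem 2.** *Assume (2) and separated effects.*

*(i) Suppose $a/b<1-1/K$, fix $\eta\in(0,1)$, and let*

$$n_r^*=\frac{2\log s}{\log\{b^2/(b^2-a^2)\}}.$$

*If $n_r\le(1-\eta)n_r^*$, then $\liminf R>0$. If $n_r\ge(1+\eta)n_r^*$, then the maximum risk of Algorithm 2, with suitable constants $a_0$ and $r_0$, tends to zero.*

*(ii) If $n_r/\log p\to\infty$, then $R=(1+o(1))R_0$, and Algorithm 1 attains this risk.*

**Remark 1 (required panel size).** For normal effects, consistency is possible if and only if $n_r/\log p\to\infty$. When $n=O(p)$, the rate $s/n$ is attainable if and only if

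$$n_r\gtrsim(n/s)^{2/3}\log(n/s)\,\log p .$$

For fixed coefficients, the rate in [16] vanishes only when $n_r\gg s\log p$, and matches that of an unlimited panel only when $n_r\gtrsim n$. The difference can be exponential. If $s=\sqrt p$ and $n=s\log^4p$, then $\log^4p$ reference individuals give the same first-order risk as an arbitrarily large panel.

**Remark 2 (two uses of the panel).** The panel first serves to distinguish a small causal effect from a null marker that is correlated with a large effect. This produces $\psi$ and $n_r^*$. The threshold $n_r^*$ equals the threshold for partial alignment of two Gaussian databases [3] with $s$ records and correlation $a/b$. Our lower bound needs a separate argument, because estimating $\beta^*$ does not require recovering the alignment.

The panel also serves to correct for LD among the causal markers. Here it adds only $n_r$ to an existing effective sample size $M$. For separated effects, all panels with $\log p\ll n_r\ll p$ therefore have the same first-order minimax risk.

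**Remark 3 (criterion (1) must be modified).** If a minimizer of (1) has support $T$, then $\tilde{\mathbf y}_T$ lies in the span of a sign vector and the $n_r$ rows of $\mathbf X_r$ restricted to $T$. The vector $\tilde{\mathbf y}$ has a density and is independent of $\mathbf X_r$. Hence $|T|\le n_r+1$ almost surely, simultaneously for all $\lambda$. When $n_r=o(s)$, every minimizer of (1) thus has squared error at least $h^2-o_P(1)$.

## 5 Discussion

Random placement of the effects changes the role of the reference panel. The worst-case term $s\log p/n_r$ is replaced by a selection cost of order $n_r^{-3/2}$, up to logarithms, and an estimation cost $sh^2/(n_r+M)$. This gives a precise setting in which the suggestion of [12], that a panel of roughly logarithmic size can suffice, holds for traits with polynomially many causal markers.

The results are asymptotic, and we report no numerical study. They assume Gaussian markers, a panel from the same population, and a bounded condition number, which excludes nearly duplicated markers. The tuning uses $s,h,K,\ell$ and, for separated effects, $a$ and $b$. We have not addressed adaptation to these quantities, or the exact constant when $\psi$ is not negligible.

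## Appendix

We begin with the published facts that we use.

**Lemma 1.**

*(i) [5] Let $W_1,\dots,W_p$ be independent, with an independent copy $W'$. For an absolute constant $C$ and functions $f_{jl}$ with finite fourth moments,*

$$\mathbb E\Big|\sum_{j\ne l}f_{jl}(W_j,W_l)\Big|^4\le C\,\mathbb E\Big|\sum_{j\ne l}f_{jl}(W_j,W_l')\Big|^4 .$$

*(ii) [21], [11, Proposition 10.4] Let $G$ be a $\nu\times p$ standard Gaussian matrix, where $\nu=m+p+1$ and $m\ge3$. Its singular values lie within $\sqrt p+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$. For $t\ge1$,*

$$\mathbb P\{\|G^\dagger\|\ge et\sqrt\nu/(m+2)\}\le t^{-(m+1)}.$$

*A 1-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.*

*(iii) [18, 23] The matrix $\Omega=G^TG/m$ has the orthogonally invariant density*

$$\pi(\Omega)\propto(\det\Omega)^{m/2}e^{-m\operatorname{tr}\Omega/2}.$$

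*Its inverse $V$ satisfies $d^TVd\sim m/\chi^2_{m+2}$ for each unit vector $d$, and $\mathbb EV_{12}^2=m/\{(m+1)(m-2)\}$.*

Put $\bar\omega^2=R_0/h^2=\omega^2+s/(n_r+M)$. Condition (2) gives

$$\alpha=O(\bar\omega^2),\qquad\bar\omega\to0,\qquad\omega^2\log^3(1/\alpha)\to0. \tag{5}$$

A risk of $R_0$ for $\beta^*$ corresponds to a risk of $s\bar\omega^2$ for $\theta$. All upper bounds below are uniform over $\Sigma\in\mathcal C$.

Lemmas 2–5 analyze Algorithm 1, Lemmas 6 and 7 give the lower bounds, and Lemma 8 analyzes Algorithm 2.

**Lemma 2.** *Let $\gamma=\Sigma\beta^*$, $v=\beta^{*T}\gamma+\sigma^2$ and $\Gamma=\Sigma-\gamma\gamma^T/v$. Given $\theta$,*

$$\mathbf y^T\mathbf y=nvQ,\qquad z=Q\Sigma\theta+\zeta,\qquad\zeta=\omega\sqrt{vQ}\,u,$$

*where $nQ\sim\chi_n^2$, $u\sim\mathcal N(0,\Gamma)$ and $\mathbf X_r$ are independent. Moreover,*

$$\Gamma\preceq\Sigma,\qquad\Gamma^{-1}=\Sigma^{-1}+\beta^*\beta^{*T}/\sigma^2. \tag{6}$$

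*For $\Sigma\in\mathcal C$, we have $\theta^T\Sigma\theta/s\to1$ in probability and $\mathbb P(v=1)\to1$. Every fixed moment of $v$ is bounded, also conditionally on one or two specified markers being causal. Finally,*

$$\mathbb P(|\zeta_j|>x)\le2e^{-cx^2/\omega^2}+2e^{-cs}. \tag{7}$$

**Proof of Lemma 2.** Given $\theta$, a row of $\mathbf X$ equals $\gamma Y/v$ plus an independent $\mathcal N(0,\Gamma)$ vector. This gives the representation, and (6) follows from the Sherman–Morrison formula.

The variable $\theta^T\Sigma\theta$ has mean $s$ and variance at most $s\mathbb EZ^4+2\alpha^2\ell p=O(s)$. Also $1\le v\le1+K\|\theta\|^2/s$, and

$$\mathbb Ee^{t\|\theta\|^2}\le\exp\{s(\mathbb Ee^{tZ^2}-1)\},\qquad0<t<1/2 .$$

This bounds the moments of $v$ and gives $\mathbb P(\|\theta\|^2>2s)\le e^{-cs}$. The stated conditioning adds at most two terms $Z_j^2$ to $\|\theta\|^2$. For (7), use $\mathbb P(Q>2)\le e^{-cn}$ and the Gaussian tail bound on $\{\|\theta\|^2\le2s,\ Q\le2\}$. $\square$

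**Lemma 3.** *Suppose $\tau\le1/2$. The event $\mathcal E=\{\|\widehat\Sigma_r-\Sigma\|_\infty\le\tau\}$ has probability at least $1-p^{-2}$. On $\mathcal E$, the matrices $\Xi=\Sigma-\widetilde\Sigma$ and $B=\widetilde\Sigma-I$ have zero diagonal and operator norm at most $K$, and $\|\Xi\|_\infty\le2\tau$. Furthermore,*

$$\mathbb E[\|\Xi\|_F^2;\mathcal E]\le(1+K/p)\,p^2/(n_r+M).$$

**Proof of Lemma 3.** Bernstein's inequality and a union bound give the probability. On $\mathcal E$, the set (3) contains both $\Sigma$ and $\widetilde\Sigma$, which gives the norm bounds. Projection onto (3) then cannot increase the Frobenius distance to $\Sigma$. Before projection, the mean squared distance is

$$(1-\kappa)^2\|\Sigma-I\|_F^2+\kappa^2\frac{p^2+\|\Sigma\|_F^2}{n_r}\le\Big(1+\frac Kp\Big)p^2\Big\{\frac{(1-\kappa)^2}M+\frac{\kappa^2}{n_r}\Big\}.$$

The expression in braces equals $1/(n_r+M)$. $\square$

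The next lemma follows the contraction argument of [24].

**Lemma 4.** *Let $t^\circ$ be supported on $\mathcal A$. Put $r=z-\widetilde\Sigma t^\circ$, $N_0=\#\{j\in\mathcal A:|t_j^\circ|<4K\lambda\}$, and*

$$\Psi=\|r_{\mathcal A}\|+\|(|r_{\mathcal I}|-\lambda)_+\|+\lambda\sqrt{N_0}.$$

*The last iterate of Algorithm 1 satisfies $\|\hat\theta-t^\circ\|\le2K\Psi+\|t^\circ\|/p$ and $\|\hat\theta\|\le K\|z\|$.*

**Proof of Lemma 4.** Optimality gives $\widetilde\Sigma t^i=z-\lambda q$, where $q_j$ is a subgradient of $|\cdot|$ at $t_j^i$ for $j\in\mathcal U_i$, and $q_j=0$ otherwise. Taking the inner product with $t^i$ proves the second claim. With $\Delta^i=t^i-t^\circ$, we also obtain

$$K^{-1}\|\Delta^i\|^2\le\sum_j\Delta_j^i(r_j-\lambda q_j).$$

For $j\in\mathcal I$, the summand is at most $|\Delta_j^i|\{(|r_j|-\lambda)_++\lambda1_{j\notin\mathcal U_i}\}$. For $j\in\mathcal A$, it is at most $|\Delta_j^i|(|r_j|+\lambda1_{j\in\mathcal U_i})$.

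Whenever one of these indicators equals one, either $j$ is counted in $N_0$ or $\lambda\le|\Delta_j^{i-1}|/(2K)$. The Cauchy–Schwarz inequality therefore gives

$$\|\Delta^i\|\le K\Psi+\tfrac12\|\Delta^{i-1}\|.$$

Iterating proves the first claim. $\square$

**Lemma 5.** *Suppose $\tau\le1/2$, $b\ge1$ and $C_2\{b\tau+\omega\sqrt{\log(1/\alpha)}\}\le\lambda=O(1)$. Then Algorithm 1 satisfies*

$$\big(s^{-1}\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le(1+o(1))\bar\omega+C\sqrt{\mathrm{Rem}},$$

*where*

$$\mathrm{Rem}=\alpha\tau^2/\lambda^2+\lambda^2\,\mathbb P(|Z|<5K\lambda)+\mathbb E[Z^2;|Z|>b].$$

**Proof of Lemma 5.** Condition on a panel in $\mathcal E$. Let $P=\operatorname{diag}(\delta)$ and $\bar\theta_j=\theta_j1\{|Z_j|\le b\}$. Put

$$\xi=\Xi\bar\theta,\qquad w=\xi+\zeta,\qquad f=(Q-1)\Sigma\theta+\Xi(\theta-\bar\theta).$$

Then $z=\widetilde\Sigma\theta+w+f$. Apply Lemma 4 with $t^\circ=\theta+Pw$. The residual is $r=(I-P)w-BPw+f$, so

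$$\Psi\le\|PBPw\|+\|(|w|-\tfrac\lambda2)_+\|+\|(|BPw|-\tfrac\lambda2)_+\|+2\|f\|+\lambda\sqrt{N_0}. \tag{8}$$

The coordinates of $\bar\theta$ are independent and symmetric. For any fixed vector $x$,

$$\mathbb E(x^T\bar\theta)^4\le C(\alpha^2\|x\|^4+\alpha\|x\|_\infty^2\|x\|^2). \tag{9}$$

Since $\tau^2\ge\alpha$, this gives $\mathbb E\xi_j^4\le C\alpha\tau^2$. We also have

$$\mathbb E\|f\|^2\le Cs\{1/n+\mathbb E[Z^2;|Z|>b]\},$$

and $1/n=o(\omega^2)$.

*Step 1: the leading term.* The variable $\xi_j$ is independent of $\delta_j$, because $\Xi_{jj}=0$. Also $\mathbb E[\zeta\mid\theta]=0$. By Lemma 2,

$$\mathbb E\|Pw\|^2\le\alpha^2\|\Xi\|_F^2+\omega^2\mathbb E(v|\mathcal A|)=\alpha^2\|\Xi\|_F^2+(1+o(1))s\omega^2. \tag{10}$$

*Step 2: large coordinates of $w$.* Take $t=\log(1/\alpha)/(20b\tau)$. From $\cosh x-1\le x^2e^{|x|}/2$ and $\tau\ge\alpha^{2/5}$,

$$\log\mathbb Ee^{t\xi_j}\le\tfrac12\alpha t^2K^2e^{2b\tau t}\le C\alpha^{1/10}\log^2(1/\alpha)\to0 .$$

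Chernoff's bound and (7) give $\mathbb P(|w_j|>\lambda/2)\le C\alpha^6$ when $C_2$ is large. Since $\mathbb Ew_j^4=O(1)$, the Cauchy–Schwarz inequality yields

$$\mathbb E\|(|w|-\lambda/2)_+\|^2\le Cp\alpha^3=Cs\alpha^2 .$$

A marker counted in $N_0$ has $|Z_j|<5K\lambda$ or $|w_j|>\lambda$. Hence $\mathbb EN_0\le s\,\mathbb P(|Z|<5K\lambda)+Cs\alpha^5$.

*Step 3: the term $PBPw$.* Since $B$ has zero diagonal,

$$\mathbb E\|PBP\zeta\|^2\le K\omega^2\sum_{j\ne k}B_{jk}^2\,\mathbb E(v\delta_j\delta_k)\le Cs\alpha\omega^2 .$$

Next let $F=BP\Xi$. The entry $F_{kl}$ involves neither $\delta_k$ nor $\delta_l$, and

$$\mathbb EF_{kl}^2\le\alpha^2(B\Xi)_{kl}^2+\alpha\sum_jB_{kj}^2\Xi_{jl}^2 .$$

Averaging first over the $Z_l$, and using $\|\Xi\|_\infty\le2\tau$ for the diagonal terms, we get

$$\mathbb E\|PBP\xi\|^2\le\alpha^2\sum_{k\ne l}\mathbb EF_{kl}^2+\alpha\sum_k\mathbb EF_{kk}^2\le Cp(\alpha^3+\alpha^2\tau^2)\le Cs\alpha\tau^2 .$$

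*Step 4: large coordinates of $BPw$.* Given $(\theta,Q)$, the variable $(BP\zeta)_k$ is centered Gaussian with variance at most $K\omega^2vQ\sum_jB_{kj}^2\delta_j$. The last sum is at most $K^2$, so

$$\mathbb E(BP\zeta)_k^4\le C\omega^4\sum_jB_{kj}^2\,\mathbb E(v^2\delta_j)\le C\alpha\omega^4 .$$

For the other part, write $(BP\xi)_k=\sum_{j\ne l}B_{kj}\Xi_{jl}\delta_j\bar\theta_l$. By Lemma 1(i), we may replace $\xi$ by an independent copy $\xi'$ at the cost of a constant. Splitting $\delta_j=\alpha+(\delta_j-\alpha)$ and using (9),

$$\mathbb E(BP\xi)_k^4\le C\alpha^4\,\mathbb E(B\xi')_k^4+C\alpha\,\mathbb E\Big(\sum_jB_{kj}^2\xi_j'^2\Big)^2\le C\alpha^2\tau^2 .$$

Since $(|x|-\lambda/2)_+^2\le4x^4/\lambda^2$,

$$\mathbb E\|(|BPw|-\lambda/2)_+\|^2\le Cs(\omega^4+\alpha\tau^2)/\lambda^2 .$$

Here $\omega^4/\lambda^2=o(\omega^2)$ by the lower bound on $\lambda$.

*Step 5: conclusion.* These bounds, (5) and (8) give $\mathbb E\Psi^2\le Cs\,\mathrm{Rem}+o(s\bar\omega^2)$. Also $\mathbb E\|t^\circ\|^2=O(s)$. Averaging (10) over $\mathcal E$ with Lemma 3 gives at most $(1+o(1))s\bar\omega^2$. Minkowski's inequality and Lemma 4 now prove the claim on $\mathcal E$.

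The event $\mathcal E^c$ is independent of $(z,\theta)$, and $\mathbb E(\|z\|^2+\|\theta\|^2)=O(p)$. By Lemma 4, it contributes $O(1/p)=o(s\bar\omega^2)$ to the risk. $\square$

**Lemma 6.** *For both normal and separated effects, $R\ge(1-o(1))R_0$.*

**Proof of Lemma 6.** We use the van Trees method [9] along a direction that changes one effect and the LD matrix together.

*Step 1: a prior on LD.* Fix $0<\ell'<\ell$ and put $m=\lceil p/\ell'\rceil$. Take $\Omega$ and $V$ from Lemma 1, independent of $\theta$, and set

$$D=\operatorname{diag}(V)^{1/2},\qquad\Sigma=D^{-1}VD^{-1}.$$

Write $U=O_*(x)$ if every fixed moment of $\|U\|/x$ is bounded for large $p$. Let $\varrho=\sqrt{\log p/s}$. By (2) and Markov's inequality, a variable that is $O_*(\varrho)$ exceeds a fixed positive constant with probability $O(p^{-q})$ for every $q$.

Lemma 1(ii) shows that $\|V\|$ and $\|\Omega\|$ are $O_*(1)$, and hence so are $\|\Sigma\|$ and $\|\Sigma^{-1}\|$. Lemma 1(iii), polarization and chi-square tail bounds give $\mathbb P(\|V-I\|_\infty>t)\le Cp^2e^{-cmt^2}$ for $t\le1$. Consequently,

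$$\|V-I\|_\infty,\quad\|D^{-1}-I\|,\quad\|\Sigma-V\|\quad\text{are all }O_*(\varrho). \tag{11}$$

We claim that $\mathbb P(\Sigma\notin\mathcal C)=O(p^{-2})$. By Lemma 1(ii), outside an event of this probability, the spectrum of $V$ lies within $o(1)$ of the interval with endpoints $(\sqrt{1+\ell'}\pm\sqrt{\ell'})^2$. That interval is inside $(1/K,K)$.

For the Frobenius constraint, let $\sigma_i(G)$ be the singular values of $G$ and put

$$\Phi(G)=\Big[\sum_i\big\{\min(m/\sigma_i(G)^2,K)-1\big\}^2\Big]^{1/2}.$$

This function is $C/\sqrt m$-Lipschitz. It is at most $\|V-I\|_F$, with equality when $\|V\|\le K$. Lemma 1(iii) gives $\mathbb E\|V-I\|_F^2=(1+o(1))\ell'p$. Gaussian concentration and (11) now prove the claim.

*Step 2: integration by parts.* Let $0\le\varphi\le1$ be a smooth function with compact support in the interior of $\{g>0\}$. Choose $b_0$ so that this support lies in $[-b_0,b_0]$. Given any estimator, clip its coordinates to $[-b_0,b_0]$ and put

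$$\mathcal L_j=(\hat\theta_j-\theta_j)^2\,1\{|\theta_j|\le b_0\}.$$

This is at most $4b_0^2$, and at most the original loss in coordinate $j$.

Fix $j$, and condition on $\delta_j=1$ and on the other coordinates of $\theta$. Write $\theta=\theta_je_j+\varsigma d$, where $d\perp e_j$ is a unit vector and $\varsigma\ge0$. We may assume $|\varsigma^2/s-1|\le s^{-1/4}$, which has probability tending to one. Set

$$\mu=\frac{nh^2}{nh^2+n_r+m},\qquad H=\frac\mu\varsigma(e_jd^T+de_j^T).$$

A dot denotes differentiation along $(\theta_j+t,\Omega+tH)$. Let $S_0=\dot\pi/\pi$, and let $S_1$ and $S_2$ be the scores of $\mathbf X_r$ and $(\tilde{\mathbf y},\mathbf y^T\mathbf y)$ in this direction.

The function $\mathbb E[\hat\theta_j\mid\theta_j,\Omega]$ is bounded and locally Lipschitz, and $\varphi g\pi$ vanishes on the boundary of the parameter domain. Integration by parts along these lines gives

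$$\mathbb E\varphi(Z)=\mathbb E\Big[(\hat\theta_j-\theta_j)\Big\{\frac{(\varphi g)'}{g}(\theta_j)+\varphi(\theta_j)(S_0+S_1+S_2)\Big\}\Big].$$

Given the parameters, $S_1$ and $S_2$ are independent and centered. Therefore

$$\mathbb E\varphi(Z)\le(\mathbb E\mathcal L_j)^{1/2}(C_\varphi+\sqrt J),\qquad J=\sup_{|\theta_j|\le b_0}\mathbb E[S_0^2+S_1^2+S_2^2\mid\theta_j]. \tag{12}$$

*Step 3: the prior and panel scores.* By Lemma 1(iii),

$$S_0=\tfrac m2\operatorname{tr}\{(V-I)H\}=\frac{m\mu}\varsigma\,e_j^TVd,\qquad\mathbb ES_0^2=(1+o(1))\frac{\mu^2m}s .$$

Orthogonal invariance and (11) show that $e_j^TVd$, $e_j^T\Sigma d$ and $d^T\Sigma d-1$ are all $O_*(\varrho)$. We have $\dot V=-VHV$ and

$$\dot\Sigma=D^{-1}\dot VD^{-1}-\tfrac12(\Lambda\Sigma+\Sigma\Lambda),\qquad\Lambda=\operatorname{diag}(\dot V_{kk}/V_{kk}).$$

Here $\dot V_{kk}=-2\mu\varsigma^{-1}V_{kj}(Vd)_k$, and

$$\sum_kV_{kj}^2(Vd)_k^2\le V_{jj}^2(e_j^TVd)^2+\|V-I\|_\infty^2\|Vd\|^2=O_*(\varrho^2).$$

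Together with (11), this gives

$$\|\dot\Sigma+\Sigma H\Sigma\|_F=O_*(\mu\varrho/\sqrt s). \tag{13}$$

The conditional variance of $S_1$ is $\frac{n_r}2\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2$, and

$$\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2=2\mu^2\varsigma^{-2}\{d^T\Sigma d+(e_j^T\Sigma d)^2\}.$$

Hence $\mathbb ES_1^2=(1+o(1))\mu^2n_r/s$.

*Step 4: the score of the marginal statistics.* By Lemma 2, the conditional variance of $S_2$ is

$$\frac n2\Big(\frac{\dot v}v\Big)^2+nv\Big\|\Gamma^{-1/2}\Big(\frac{\dot\gamma}v-\frac{\gamma\dot v}{v^2}\Big)\Big\|^2+\frac12\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_F^2 .$$

This is $O_*(n)$ by (6). Since $\beta^{*T}\Sigma\beta^*=h^2\varsigma^2/s+O_*(\varrho)$, we have $v=1$ and $\dot v=0$ outside an event of probability $O(p^{-q})$ for every $q$. That event contributes $o(1)$, because $n\le p^2$.

We have $d^T\Sigma\theta/\varsigma=1+O_*(\varrho)$ and $e_j^T\Sigma\theta/\varsigma=O_*(\varrho)$. By (13),

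$$\dot\gamma=hs^{-1/2}(\Sigma e_j+\dot\Sigma\theta)=hs^{-1/2}\{(1-\mu)\Sigma e_j+O_*(\varrho)\}.$$

By (6), $\|\Gamma^{-1/2}\Sigma e_j\|^2=1+\gamma_j^2/\sigma^2=1+O_*(\varrho^2)$. Also $\|\dot\Gamma\|_F=O_*(s^{-1/2})$. Thus

$$\mathbb ES_2^2\le\frac{nh^2}s(1-\mu+C\varrho)^2+o(1).$$

*Step 5: conclusion.* Our choice of $\mu$ gives

$$J_0:=\frac{(1-\mu)^2nh^2+\mu^2(n_r+m)}s=\Big(\omega^2+\frac s{n_r+m}\Big)^{-1}\ge\frac{c\min(n,p)}s\to\infty .$$

Condition (2) implies $n\varrho^2=o(\min(n,p))$, so $J\le(1+o(1))J_0$. Summing (12) over $j$, with $\mathbb P(\delta_j=1)=\alpha$, yields

$$\mathbb E\sum_j\mathcal L_j\ge(1-o(1))\{\mathbb E\varphi(Z)\}^2\,\frac{\ell'}\ell\,s\bar\omega^2 .$$

Matrices outside $\mathcal C$ contribute at most $4b_0^2p\cdot O(p^{-2})=o(s\bar\omega^2)$. Let $p\to\infty$, and then let $\ell'\uparrow\ell$ and $\mathbb E\varphi(Z)\uparrow1$. $\square$

**Lemma 7.** *Fix $\eta\in(0,1)$. Let $0<\rho\le1-1/K$ and $b_1>0$, both possibly depending on $p$, and put $\pi_1=\mathbb P(b_1\le Z\le2b_1)$. Suppose*

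$$\pi_1\ge s^{-\eta/2},\qquad\frac{n_r}2\log\frac1{1-\rho^2}\le(1-\eta)\log s .$$

*Then, for large $p$,*

$$R\ge c\int_0^{\rho b_1}x^2\min\Big\{g(x),\frac{\pi_1}{\rho b_1}\Big\}\,dx .$$

**Proof of Lemma 7.** *Step 1: a prior on LD.* Let $\mathcal K$ consist of the first $\lfloor p\min(\ell/2,1/4)\rfloor$ markers. Draw a partial matching between $\mathcal K$ and its complement, with probability proportional to $p^{-(\text{number of edges})}$. Give each matched pair an independent correlation, uniform on $(0,\rho)$, and set all other off-diagonal entries to zero. The resulting matrix always belongs to $\mathcal C$.

Fix $k\in\mathcal K$. Condition on the edges not containing $k$, on their correlations, and on all $\theta_j$ with $j\ne k$. Let $\Sigma^0$ contain only these edges, and let $\theta^0$ be $\theta$ with coordinate $k$ set to zero.

Call a marker outside $\mathcal K$ *free* if these edges do not cover it. There are at least $p/2$ free markers. Conditionally, $k$ is unmatched with some probability $q\ge1/2$, and is matched to each free marker with probability $q/p$.

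Let $\mathcal J$ be the set of free $j$ with $b_1\le\theta_j\le2b_1$. With probability tending to one,

$$|\mathcal J|\ge s\pi_1/4,\qquad\frac{h^2}s(\theta^{0T}\Sigma^0\theta^0+b_1^2)<\frac{1+h^2}2 .$$

This follows from a binomial tail bound, Lemma 2, and $b_1^2\le1/\pi_1=o(s)$. We work on this event.

*Step 2: two explanations of one marginal effect.* For $0<x<\rho b_1$, consider the hypotheses

- $H_0(x)$: marker $k$ is unmatched and $\theta_k=x$;
- $H_j(x)$, for $j\in\mathcal J$: marker $k$ is matched to $j$ with correlation $\rho_j=x/\theta_j$, and $\theta_k=0$.

All of them have $\Sigma\theta=\Sigma^0\theta^0+xe_k$ and $v=1$. Their prior densities in $x$ are, respectively,

$$q\alpha g(x)\qquad\text{and}\qquad\frac{q(1-\alpha)}{p\rho\theta_j}\ge\frac{\alpha\pi_1}{32\rho b_1|\mathcal J|}.$$

Let $\bar L$ be the average over $j\in\mathcal J$ of the likelihood ratio of $H_j(x)$ to $H_0(x)$. Since $(t-x)^2+t^2\ge x^2/2$ for every $t$, the conditional Bayes risk for $\theta_k$ is at least

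$$c\alpha\int_0^{\rho b_1}x^2\min\Big\{g(x),\frac{\pi_1}{\rho b_1}\Big\}\,\mathbb E_0\min(1,\bar L)\,dx. \tag{14}$$

*Step 3: the explanations cannot be reliably distinguished.* By Lemma 2, the $j$th likelihood ratio factors as $U_j(u)L_j(\mathbf X_r)$.

The two covariance matrices of $u$ differ by at most $\sqrt2$ in Frobenius norm. By (6), their spectra are bounded away from zero and infinity. Their Kullback–Leibler divergence is therefore bounded, and so is $\mathbb E_j(\log U_j)_+$. Hence $\mathbb P_j(U_j\le C_3)\ge1/2$ for some constant $C_3$.

Under $H_j(x)$, the variable $\log L_j$ has mean $-\frac{n_r}2\log(1-\rho_j^2)\le(1-\eta)\log s$ and variance $n_r\rho_j^2\le2\log s$. Since $\log|\mathcal J|\ge(1-\eta/2)\log s-\log4$, Chebyshev's inequality gives $\mathbb P_j(L_j\le|\mathcal J|)\ge1/2$ for large $p$. Define

$$W=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}U_jL_j\,1\{U_j\le C_3,\ L_j\le|\mathcal J|\}.$$

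Then $W\le\bar L$ and $\mathbb E_0W\ge1/4$.

Under $H_0(x)$, given column $k$ of the panel, the $L_j$ are independent with mean one. Also $\mathbb E_0[L_j^2;L_j\le|\mathcal J|]\le|\mathcal J|$. Hence $\mathbb E_0W^2\le2C_3^2$. The Paley–Zygmund inequality gives $\mathbb P_0(W\ge1/8)\ge c$, and so $\mathbb E_0\min(1,\bar L)\ge c$.

Sum (14) over $k\in\mathcal K$ and multiply by $h^2/s$. $\square$

**Lemma 8.** *For separated effects with $n_r\ge(1+\eta)n_r^*$, Algorithm 2 with suitable $a_0$ and $r_0$ satisfies $\mathbb E\|\hat\theta-\theta\|^2=o(s)$.*

**Proof of Lemma 8.** Choose $r_0<a/b$ so close to $a/b$ that

$$(1+\eta)\frac{\log(1-r_0^2)}{\log(1-a^2/b^2)}>1. \tag{15}$$

Choose $\iota>0$ with $r_1:=(a-4\iota)/b>r_0$, and set $a_0=a-\iota$.

Call $j\ne k$ a *neighbor* of $k$ if $|\Sigma_{jk}|>\rho_0:=\alpha^{1/8}$. Each marker has at most $K^2\alpha^{-1/4}$ neighbors. Every off-diagonal entry satisfies $|\Sigma_{jk}|\le1-1/K$.

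The sum $\sum_{l\ne k}\Sigma_{jl}\theta_l$ has variance at most $K^2\alpha$. Together with (5), (7) and the concentration of $Q$, this shows that for each fixed $x>0$ and all $j,k$,

$$\mathbb P(|z_j-\Sigma_{jk}\theta_k|>x\mid\delta_k=1)=O(\alpha). \tag{16}$$

*Causal markers.* Suppose $\delta_k=1$. By (16), $z_k-\theta_k\to0$ in probability. With probability tending to one, $|z_k|\ge a_0$ and $|z_k|$ exceeds $|z_j|$ for every neighbor $j$.

For a non-neighbor $j$, we claim that

$$\mathbb P(|\hat r_{jk}|>r_0)\le\Big(\frac{1+\rho_0}{1-\rho_0}\Big)^{n_r/2}(1-r_0^2)^{(n_r-1)/2}. \tag{17}$$

Indeed, the standard bivariate normal density with correlation $\rho$ is at most $\{(1+|\rho|)/(1-|\rho|)\}^{1/2}$ times the $\mathcal N(0,(1+|\rho|)I)$ density. Under the latter law, $1-\hat r_{jk}^2$ is $\mathrm{Beta}(\frac{n_r-1}2,\frac12)$, which is stochastically larger than $\mathrm{Beta}(\frac{n_r-1}2,1)$. This proves (17).

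By (16), the conditional expected number of non-neighbors with $|z_j|\ge a_0$ is $O(s)$. The panel is independent of $z$, and (15) makes the right side of (17) $o(1/s)$. Thus $k$ is kept with probability tending to one.

*Null markers.* Suppose $\delta_k=0$. Outside an event of probability $o(\alpha)$, the following hold:

- at most one neighbor of $k$ is causal, since the contrary has probability $O(\alpha^{3/2})$;
- the non-neighbors contribute at most $\iota/2$ in absolute value to $(\Sigma\theta)_k$, by (9);
- $|\zeta_k|\le\iota$ and $|Q-1|\le\iota/b$.

On this event, $|z_k|\ge a_0$ forces a causal neighbor $j$ with $|\Sigma_{jk}|\ge r_1$. At most $K^2/r_1^2$ markers have so large a correlation with $k$. Given that one of them is causal, (16) and the law of large numbers show that $|z_j|>|z_k|$ and $|\hat r_{jk}|>r_0$ with probability tending to one. Hence a null marker is kept with probability $o(\alpha)$.

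The loss in each coordinate is at most $4b^2$. The two cases therefore show that each coordinate has risk $o(\alpha)$. $\square$

We can now prove the theorems.

**Proof of Theorem 1.** *Upper bounds.* If $\tau>1/2$, then $N=O(1)$ and $\psi\asymp1$, so the zero estimator suffices. Otherwise apply Lemma 5 with (4). We have $\alpha\tau^2\le\lambda^5$ and $\mathbb E[Z^2;|Z|>b]\le C\tau^4$, so $\mathrm{Rem}\le C\lambda^3$.

The definition of $\tau$ gives $(b\tau)^3\le C\psi+o(\alpha)$. Using (5),

$$\lambda^3\le C\psi+C\alpha^{3/5}\{\psi+o(\alpha)\}^{2/5}+o(\bar\omega^2).$$

This is always $O(\psi+\bar\omega^2)$, and it is $o(\bar\omega^2)$ when $\psi=o(R_0)$. Both upper bounds follow.

*Lower bounds.* Lemma 6 gives $R\ge(1-o(1))R_0$, which completes (ii). It also completes (i) when $n_r>p$, because then $\psi=o(\alpha)=o(R_0)$.

For $n_r\le p$, apply Lemma 7 with $\eta=1/2$ and

$$\rho=\min\Big\{1-\frac1K,\ \frac12,\ \frac12\sqrt{\frac{\log s}{n_r}}\Big\},\qquad b_1^2=\frac{c_0}5\log\frac1\rho .$$

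The condition on $n_r$ follows from $-\log(1-\rho^2)\le2\rho^2$. Moreover,

$$\pi_1\ge b_1g(2b_1)=b_1\rho^{2c_0/5}/\sqrt{2\pi}.$$

For large $p$ we have $\rho\ge p^{-1/2}$, so $\pi_1\ge cs^{-1/5}\ge s^{-1/4}$. Also $\pi_1/(\rho b_1)\ge c$ and $\rho b_1\le1$. Lemma 7 gives $R\ge c(\rho b_1)^3$. This has order $\psi$, since $\rho^2\asymp1/N$ and $b_1^2\asymp\log N$. $\square$

**Proof of Theorem 2.** (i) Lemma 8 gives sufficiency. If $n_r\le(1-\eta)n_r^*$, choose a fixed $\rho\in(a/b,1-1/K)$ so close to $a/b$ that

$$\frac{n_r}2\log\frac1{1-\rho^2}\le(1-\eta/2)\log s .$$

Choose a fixed $b_1\in(a/\rho,b)$. Then $\pi_1$ is a positive constant and $g$ is positive on $(a,\rho b_1)$. Lemma 7, with $\eta/2$ in place of $\eta$, gives $\liminf R>0$.

(ii) If $n_r/\log p\to\infty$, then $\tau\to0$, so $\lambda=a/(6K)$ satisfies the condition of Lemma 5 for large $p$. The last two terms of $\mathrm{Rem}$ vanish, and the first is $o(\alpha)=o(\bar\omega^2)$. Lemmas 5 and 6 give the result. $\square$
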